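\documentclass[abstract,11pt]{scrartcl}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dy}{d_{\mathrm{y}}}
\newcommand{\du}{d_{\mathrm{u}}}

\title{A short proof of robustness for a large-amplitude, high-frequency extremum seeking scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of a theorem of Suttner and Dashkovskiy on extremum seeking with bounded measurable input and output disturbances. The setting is a smooth control-affine system with complete, commuting control vector fields, periodic zero-mean dither signals, and a fixed amplitude parameter. The theorem says that, in suitable coordinates and at high frequencies, the closed loop inherits input-to-state stability from its averaged system in a semi-global practical sense. If the averaged system is only globally asymptotically stable, then small disturbances are tolerated. We obtain both statements from one Gronwall estimate on a time window that ends at the current time. The proof needs no induction over time intervals, no cascade theorem, and no Lyapunov function.
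\end{abstract}


\section{Introduction}\label{sec:intro}
Perturbation-based extremum seeking finds ascent directions of an unknown objective function by correlating its measured values with a dither signal~\cite{Krstic2000,Zhang2007,Duerr2013}. Measurement noise passes through the same correlation, so its effect does not have to average out. Suttner and Dashkovskiy~\cite{SD} showed that a certain large-amplitude, high-frequency scheme is nevertheless robust against bounded measurable disturbances. Their main result, Theorem~1 in~\cite{SD}, assumes periodic zero-mean dithers and complete, commuting control vector fields. It transfers global asymptotic stability and input-to-state stability (ISS) from an averaged system to the transformed closed loop, in a semi-global practical sense. Our aim is a simpler proof of this theorem.

The argument in~\cite{SD} has three parts. A theorem on cascades~\cite{Jiang1994,Sontag1995} gives stability of the averaged plant together with an averaged high-pass filter. An averaging theorem gives closeness of solutions on compact time intervals. A transfer principle in the style of Moreau and Aeyels~\cite{Moreau2000} then leads to estimates for all times. Each part has one version for small and one for large disturbances, and the proofs are left to the methods of the cited literature. The same three parts occur in the disturbance-free analysis in~\cite{Duerr2013}.

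General averaging theory offers other routes. Ne\v{s}i\'c and Teel~\cite{Nesic2001} use Lyapunov functions to deduce semi-global practical ISS from ISS of a strong average. The work closest to ours is the trajectory-based approach of Teel, Moreau, and Ne\v{s}i\'c~\cite{Teel2003}, which also retains the comparison functions of the averaged system. It gives the shortest earlier route that we know. Along this route, one still treats the averaged cascade, proves closeness of solutions as in~\cite{Teel2000}, and propagates the resulting estimate through consecutive intervals. A recent disturbance-free use of closeness followed by transfer can be found in~\cite{Williams2026}.

In the present paper, we estimate the plant state at a time~$t$ up to which it has stayed in a prescribed compact set. We compare it with a single averaged solution, started at most~$\Delta$ time units before~$t$. Since this window lies in the past, both solutions are already known to exist on it and to be bounded. Gronwall's inequality then gives the desired stability estimate at time~$t$, and this estimate prevents the state from leaving the set. Thus one step does the work of both the closeness theorem and the transfer principle. The filter is not averaged at all, because its state is a convex combination of its initial value and past measurements. Small and large disturbances differ only in the input that we give to the comparison solution.

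The individual tools are classical. Freezing the state during each period is the device of Besjes, and restarting averaged solutions on the true trajectory goes back at least to Eckhaus and Sanchez-Palencia; see Section~2.8 and Chapter~5 in~\cite{SVM}. We split comparison functions of sums as in~\cite{Sontag1989}. Windows that end at the current time are used for delay systems in~\cite{Mazenc2015}. Yang and Fridman~\cite{Yang2023} average backwards in time to close an a priori bound for extremum seeking with quadratic maps. Our contribution is the arrangement of these tools into a direct proof of the full theorem in~\cite{SD}.

Sections~\ref{sec:notation} and~\ref{sec:stability} fix the terminology. Section~\ref{sec:window} contains the central estimate, from which we derive the theorem in Section~\ref{sec:es}. An example follows in Section~\ref{sec:example}. The appendix checks that our averaged system is the one in~\cite{SD}.


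\section{Notation and Definitions}\label{sec:notation}
We mostly follow~\cite{SD}. An index that appears once as a superscript and once as a subscript is summed from~$1$ to~$m$. We write~$|\cdot|$ for the Euclidean norm and~$|\cdot|_K$ for the Euclidean distance to a nonempty compact set~$K$. The space~$L_\infty^n$ consists of the measurable maps~$w\colon\R\to\R^n$ with finite essential supremum norm~$\|w\|$. We always take representatives with~$|w(t)|\leq\|w\|$ for every~$t$.

A function~$\gamma\colon[0,\infty)\to[0,\infty)$ belongs to~$\mathcal{K}$ if it is continuous, strictly increasing, and zero at zero. A function~$\beta$ on~$[0,\infty)^2$ belongs to~$\mathcal{KL}$ if each~$\beta(\cdot,t)$ is in~$\mathcal{K}$ and each~$\beta(r,\cdot)$ decreases to zero.

All state spaces are closed embedded submanifolds of Euclidean spaces, and tangent vectors are viewed as vectors of the ambient space. Smooth maps on such a manifold extend smoothly to the ambient space and are therefore Lipschitz on compact sets. For smooth vector fields~$X,Y$, we denote the flow of~$X$ by~$\Phi^X_s$, the Lie bracket by~$[X,Y]$, and the Lie derivative of a function~$\psi$ by~$X\psi$. The pull-back of~$Y$ by a diffeomorphism~$\varphi$ is $(\varphi^\ast Y)(x):=(\mathrm{D}\varphi(x))^{-1}Y(\varphi(x))$.

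Solutions are understood in the sense of Carath\'eodory. All right-hand sides below are measurable in time and, uniformly in time, bounded and Lipschitz on compact sets of states. Hence maximal solutions are unique, and they exist for all future times if they remain in a compact set. We use Gronwall's inequality in the following form: if~$D$ is continuous, $L>0$, and $D(s)\leq A+L\int_{t_1}^sD(\theta)\dd\theta$ on~$[t_1,t]$, then $D(t)\leq A\,\ee^{L(t-t_1)}$.


\section{Stability notions}\label{sec:stability}
We recall the notions from Definitions~1, 2, 5, and~6 in~\cite{SD}. In each of them, $K$ is a nonempty compact subset of the state space, and an estimate for all future times includes the existence of the solution.

\begin{defn}\label{def:iss}
A system $\dot{\bar x}=\bar\Sigma(\bar x,\bar w(t))$ is \emph{ISS} w.r.t.~$K$ if there are $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal{K}$ such that its maximal solutions obey
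\begin{equation}\label{eq:iss}
|\bar x(t)|_K \ \leq \ \bar\beta(|\bar x(t_0)|_K,t-t_0)+\bar\gamma(\|\bar w\|)\qquad\forall t\geq t_0
\end{equation}
for all initial data and all $\bar w\in L_\infty^m$. It is \emph{0-globally asymptotically stable (0-GAS)} w.r.t.~$K$ if this is required only for~$\bar w=0$.
\end{defn}

By time invariance, it makes no difference whether one asks for~\eqref{eq:iss} for~$t_0=0$ or for every~$t_0$. Next, consider a family of systems $\dot{\tilde\xi}=\tilde\Sigma^\omega(t,\tilde\xi,d(t))$ with a parameter~$\omega>0$.

\begin{defn}\label{def:sgpuas}
The family is \emph{large-disturbance semi-globally practically uniformly asymptotically stable (SGPUAS)} w.r.t.~$K$ if there are $\tilde\beta\in\mathcal{KL}$ and $\tilde\gamma\in\mathcal{K}$ with the following property. For all $\rho,\nu,\varepsilon>0$, there is $\omega_0>0$ such that the maximal solutions obey
\begin{equation}\label{eq:sgpuas}
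|\tilde\xi(t)|_K \ \leq \ \tilde\beta(|\tilde\xi(t_0)|_K,t-t_0)+\tilde\gamma(\|d\|)+\nu\qquad\forall t\geq t_0
\end{equation}
whenever $\omega\geq\omega_0$, $\|d\|\leq\varepsilon$, $t_0\in\R$, and $|\tilde\xi(t_0)|_K\leq\rho$.

The family is \emph{small-disturbance SGPUAS} w.r.t.~$K$ if there is $\tilde\beta\in\mathcal{KL}$ such that, for all $\rho,\nu>0$, there are $\omega_0,\varepsilon>0$ for which the same conclusion holds without the term~$\tilde\gamma(\|d\|)$.
\end{defn}


\section{A Single-Window Estimate}\label{sec:window}
We first work with a class of systems that displays only the structure needed in the proof. The data in this section are
\begin{itemize}
\item a closed submanifold~$\X$ of a Euclidean space and a nonempty compact set $K\subset\X$,
\item constants $h,T>0$,
\item a tangent vector $\bar\Sigma(x,w)$ at~$x$ that depends smoothly on $(x,w)\in\X\times\R^m$,
\item a tangent vector $g(\tau,\xi)$ at~$x$ and a real number $y(\tau,x)$ for every $\tau\in\R$ and every point $\xi=[x,\eta]$ of $\M:=\X\times\R$.
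\end{itemize}

\begin{assum}\label{ass:structure}
The maps~$g$ and~$y$ are measurable and $T$-periodic in~$\tau$. On compact sets of states, they are bounded and Lipschitz in the state, uniformly in~$\tau$. For every $\xi\in\M$, the map $g(\cdot,\xi)$ has mean zero.
\end{assum}

For $\omega>0$, $w\in L_\infty^m$, and $\dy\in L_\infty^1$, we consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot{\tilde x} & \ = \ \bar\Sigma(\tilde x,w(t))+g(\omega t,\tilde\xi), \label{eq:sysx}\\
\dot{\tilde\eta} & \ = \ -h\,\tilde\eta+h\,y(\omega t,\tilde x)+h\,\dy(t) \label{eq:syseta}
\end{align}
\end{subequations}
with state $\tilde\xi=[\tilde x,\tilde\eta]$ and initial condition $\tilde\xi(t_0)=\xi_0=[x_0,\eta_0]$. Let~$\Lambda$ be the smallest compact interval that contains $y(\R\times K)$.

\begin{lem}\label{lem:filter}
Under Assumption~\ref{ass:structure}, there is $\sigma\in\mathcal{K}$, depending only on~$y$ and~$K$, such that every solution of~\eqref{eq:sys} on an interval $[t_0,t]$ satisfies
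\begin{equation}\label{eq:filter}
|\tilde\eta(t)|_\Lambda \ \leq \ \ee^{-h(t-t_0)}|\eta_0|_\Lambda+\int_0^{t-t_0}h\,\ee^{-hs}\,\sigma(|\tilde x(t-s)|_K)\dd s+\|\dy\|.
\end{equation}
\end{lem}

\begin{proof}
Let $\ell(r)>0$ be a common Lipschitz constant of the maps $y(\tau,\cdot)$ on $\{|x|_K\leq r\}$. After enlarging~$\ell$, we may assume that it is continuous and increasing. Then $\sigma(r):=r\,\ell(r)$ is in~$\mathcal{K}$, and a comparison of~$x$ with a nearest point of~$K$ gives $|y(\tau,x)|_\Lambda\leq\sigma(|x|_K)$. The linear equation~\eqref{eq:syseta} yields
\[
\tilde\eta(t) \ = \ \ee^{-h(t-t_0)}\eta_0+\int_0^{t-t_0}h\,\ee^{-hs}\,\big(y(\omega(t-s),\tilde x(t-s))+\dy(t-s)\big)\dd s.
\]
The weights on the right have total mass one. Since $|\cdot|_\Lambda$ is convex and $1$-Lipschitz, \eqref{eq:filter} follows.
\end{proof}

We compare~\eqref{eq:sysx} with $\dot{\bar x}=\bar\Sigma(\bar x,\bar w(t))$ in two cases.
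\begin{enumerate}[label=(\alph*)]
\item $\bar\Sigma$ is 0-GAS w.r.t.~$K$, with comparison function~$\bar\beta$. We set $\bar w:=0$ and $\bar\gamma:=0$.
\item $\bar\Sigma$ is ISS w.r.t.~$K$, with comparison functions~$\bar\beta,\bar\gamma$. We set $\bar w:=w$.
\end{enumerate}
Either way, \eqref{eq:iss} holds for the input~$\bar w$.

\begin{prop}\label{prop:window}
Let Assumption~\ref{ass:structure} hold, and consider case~(a) or~(b). For all $\rho,b>0$, there are $R,L>0$ with the following property. If $\omega,\Delta>0$, $\|w\|,\|\dy\|\leq b$, and
\begin{equation}\label{eq:delta}
\delta \ := \ \bar\beta(R,\Delta)+\big(2LT/\omega+\|w-\bar w\|\big)\,\ee^{L\Delta} \ < \ 1,
\end{equation}
then every maximal solution of~\eqref{eq:sys} with $|\xi_0|_{K\times\Lambda}\leq\rho$ exists for all $t\geq t_0$ and satisfies
\begin{equation}\label{eq:main}
|\tilde x(t)|_K \ \leq \ \bar\beta(|x_0|_K,t-t_0)+\bar\gamma(\|\bar w\|)+\delta.
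\end{equation}
\end{prop}

\begin{proof}
Set $R:=\rho+\bar\beta(\rho,0)+\bar\gamma(b)+1$ and define the compact sets
\[
B:=\{x\in\X : |x|_K\leq R+\bar\beta(R,0)+\bar\gamma(b)\},\qquad
C:=B\times\{\eta\in\R : |\eta|_\Lambda\leq\rho+\sigma(R)+b\}.
\]
For states in~$C$ and disturbance values of norm at most~$b$, let~$L$ be a bound for~$g$ and for the right-hand side of~\eqref{eq:sys}, and also a Lipschitz constant for~$\bar\Sigma$ and for every~$g(\tau,\cdot)$. This choice does not involve~$\omega$ or~$\Delta$.

Let $t\geq t_0$ be any time such that the solution exists on~$[t_0,t]$ and satisfies $|\tilde x|_K\leq R$ there. We prove~\eqref{eq:main} at this time. By Lemma~\ref{lem:filter}, $\tilde\xi$ stays in~$C$ on~$[t_0,t]$, so it is $L$-Lipschitz on this interval. Put $t_1:=\max\{t_0,t-\Delta\}$, and let~$\bar x$ solve
\[
\dot{\bar x}(s)=\bar\Sigma(\bar x(s),\bar w(s)),\qquad \bar x(t_1)=\tilde x(t_1).
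\]
By~\eqref{eq:iss}, $\bar x$ stays in~$B$ from time~$t_1$ on. Since $t_1=t_0$ or $t-t_1=\Delta$, \eqref{eq:iss} also gives
\begin{equation}\label{eq:xbar}
|\bar x(t)|_K \ \leq \ \bar\beta(|x_0|_K,t-t_0)+\bar\beta(R,\Delta)+\bar\gamma(\|\bar w\|).
\end{equation}

For $s\in[t_1,t]$, cut $[t_1,s]$ into intervals of length $P:=T/\omega$ and one shorter remainder. On each full interval, freeze~$\tilde\xi$ at the left endpoint. This changes $g(\omega\theta,\tilde\xi(\theta))$ by at most~$L^2P$, and the frozen map has integral zero. The remainder contributes at most~$LP$. Hence
\[
\Big|\int_{t_1}^s g(\omega\theta,\tilde\xi(\theta))\dd\theta\Big| \ \leq \ L^2P\,(s-t_1)+LP.
\]
Subtracting the integral equations for~$\tilde x$ and~$\bar x$, we find that $D:=|\tilde x-\bar x|+LP+\|w-\bar w\|$ satisfies
\[
D(s) \ \leq \ 2LP+\|w-\bar w\|+L\int_{t_1}^sD(\theta)\dd\theta\qquad\forall s\in[t_1,t].
\]
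By Gronwall's inequality, $|\tilde x(t)-\bar x(t)|\leq(2LP+\|w-\bar w\|)\,\ee^{L\Delta}$. Together with~\eqref{eq:xbar}, this is~\eqref{eq:main}.

Both $|x_0|_K$ and the right-hand side of~\eqref{eq:main} are smaller than~$R$. Thus there is no first time at which $|\tilde x|_K=R$, and the above argument applies to every $t\geq t_0$ in the interval of existence. In particular, $\tilde\xi$ remains in~$C$ and therefore exists for all $t\geq t_0$.
\end{proof}


\section{Extremum Seeking Control}\label{sec:es}
We now turn to the setting of Section~5 in~\cite{SD}. The data are
\begin{itemize}
\item a closed submanifold~$\X$ of a Euclidean space,
\item smooth vector fields $F_0,F_1,\ldots,F_m$ and a smooth objective function~$\psi$ on~$\X$,
\item dither signals $u,v\in L_\infty^m$, an amplitude parameter $a>0$, and a filter gain $h>0$.
\end{itemize}

\begin{assum}\label{ass:dither}
The signals $u,v$ have a common period $T>0$ and mean zero.
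\end{assum}

\begin{assum}\label{ass:commute}
Each of $F_1,\ldots,F_m$ is complete, and $[F_i,F_j]=0$ for $1\leq i,j\leq m$.
\end{assum}

The plant is $\dot x=F_0(x)+\mathrm{u}^jF_j(x)$. With a disturbance $d=[\du^\top,\dy]^\top\in L_\infty^{m+1}$, the measurement, the control law, and the high-pass filter are
\[
\hat y=\psi(x)+\dy(t),\qquad
\mathrm{u}=a\,\omega\,u(\omega t)+\tfrac1a\,v(\omega t)\,(\hat y-\eta)+\du(t),\qquad
\dot\eta=-h\,\eta+h\,\hat y.
\]
The disturbance enters the plant only through $w(t):=\du(t)+v(\omega t)\,\dy(t)/a$. For every~$\omega$, we have
\begin{equation}\label{eq:w}
\|w\| \ \leq \ c\,\|d\|,\qquad c:=1+\|v\|/a.
\end{equation}

We remove the term of order~$\omega$ by the change of coordinates from~\cite{SD}. Let $U(\tau):=\int_0^\tau u(s)\dd s$, which is Lipschitz and $T$-periodic, and let $F^\tau:=U^i(\tau)F_i$. By Assumption~\ref{ass:commute}, the flows of $F_1,\ldots,F_m$ commute and preserve each of these vector fields. Therefore the diffeomorphisms
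\[
\varphi_\tau \ := \ \Phi^{F^\tau}_a \ = \ \Phi^{F_1}_{aU^1(\tau)}\circ\cdots\circ\Phi^{F_m}_{aU^m(\tau)}
\]
satisfy $\varphi_\tau^\ast F_j=F_j$ for $1\leq j\leq m$, and $\partial_\tau\varphi_\tau=a\,u^i(\tau)\,F_i\circ\varphi_\tau$ for almost every~$\tau$. By the chain rule, the substitution $x=\varphi_{\omega t}(\tilde x)$, $\eta=\tilde\eta$ turns the closed loop into the \emph{pull-back system}
\begin{subequations}\label{eq:pullback}
\begin{align}
\dot{\tilde x} & \ = \ f(\omega t,\tilde x)-\tfrac1a\,\tilde\eta\,v^j(\omega t)\,F_j(\tilde x)+w^j(t)\,F_j(\tilde x),\\
\dot{\tilde\eta} & \ = \ -h\,\tilde\eta+h\,y(\omega t,\tilde x)+h\,\dy(t),
\end{align}
\end{subequations}
where
\[
y(\tau,x):=\psi(\varphi_\tau(x)),\qquad
f(\tau,x):=(\varphi_\tau^\ast F_0)(x)+\tfrac1a\,v^j(\tau)\,y(\tau,x)\,F_j(x).
\]
This is system~(21) in~\cite{SD}. As there, we regard~$d$ as its input and denote it by $\tilde\Sigma^{a,\omega}_{\mathrm{ES}}$. The \emph{averaged system} on~$\X$ is given by
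\begin{equation}\label{eq:average}
\bar\Sigma^a_{\X}(x,w) \ := \ G(x)+w^jF_j(x),\qquad G(x) \ := \ \frac1T\int_0^Tf(\tau,x)\dd\tau.
\end{equation}

\begin{rem}\label{rem:same}
In~\cite{SD}, it is also assumed that~$U$ has mean zero, and~$G$ is written as a Lie bracket term plus a remainder. Under that assumption, the two definitions of~$\bar\Sigma^a_{\X}$ agree; see Appendix~\ref{sec:appendix}. The proof below uses neither the extra assumption nor the expansion.
\end{rem}

\begin{lem}\label{lem:form}
Under Assumptions~\ref{ass:dither} and~\ref{ass:commute}, system~\eqref{eq:pullback} has the form~\eqref{eq:sys} with $\bar\Sigma=\bar\Sigma^a_{\X}$, and Assumption~\ref{ass:structure} holds.
\end{lem}

\begin{proof}
Take $g(\tau,\xi):=f(\tau,x)-G(x)-\frac1a\,\eta\,v^j(\tau)F_j(x)$. Its mean is zero because $f-G$ and~$v$ have mean zero. The maps~$f$ and~$y$ are smooth functions of $(U(\tau),v(\tau),x)$, and $U,v$ are bounded, measurable, and $T$-periodic. Hence~$G$ is a smooth vector field, and $g,y$ have the required regularity.
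\end{proof}

By Remark~\ref{rem:same}, the next statement contains Theorem~1 in~\cite{SD}, with an explicit choice of the set~$\Lambda$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:dither} and~\ref{ass:commute} hold, and fix $a,h>0$. For a nonempty compact set $K\subset\X$, let~$\Lambda$ be the smallest compact interval that contains $\psi(\varphi_\tau(x))$ for all $\tau\in\R$ and $x\in K$.
\begin{enumerate}[label=(\alph*)]
\item If $\bar\Sigma^a_{\X}$ is 0-GAS w.r.t.~$K$, then $(\tilde\Sigma^{a,\omega}_{\mathrm{ES}})_\omega$ is small-disturbance SGPUAS w.r.t.~$K\times\Lambda$.
\item If $\bar\Sigma^a_{\X}$ is ISS w.r.t.~$K$, then $(\tilde\Sigma^{a,\omega}_{\mathrm{ES}})_\omega$ is large-disturbance SGPUAS w.r.t.~$K\times\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:form}, we are in case~(a) or~(b) of Section~\ref{sec:window}. With $\bar\beta,\bar\gamma,\sigma$ from there, define
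\begin{align*}
\tilde\beta(r,t) & \ := \ \bar\beta(r,t)+r\,\ee^{-ht}+\int_0^\infty h\,\ee^{-hs}\,\sigma\big(3\bar\beta(r,\max\{t-s,0\})\big)\dd s,\\
\tilde\gamma(r) & \ := \ r+\bar\gamma(cr)+\sigma(3\bar\gamma(cr)).
\end{align*}
Then $\tilde\gamma\in\mathcal{K}$ and $\tilde\beta\in\mathcal{KL}$. Indeed, the monotonicity properties are clear, and dominated convergence shows that the integral is continuous in~$r$ and tends to zero as $t\to\infty$.

Whenever Proposition~\ref{prop:window} applies, we insert~\eqref{eq:main} into~\eqref{eq:filter} and use~\eqref{eq:w} together with $\sigma(r_1+r_2+r_3)\leq\sigma(3r_1)+\sigma(3r_2)+\sigma(3r_3)$. Since $|\xi|_{K\times\Lambda}$ lies between the maximum and the sum of $|x|_K$ and~$|\eta|_\Lambda$, adding the two estimates gives
\begin{equation}\label{eq:final}
|\tilde\xi(t)|_{K\times\Lambda} \ \leq \ \tilde\beta(|\xi_0|_{K\times\Lambda},t-t_0)+\tilde\gamma(\|d\|)+\delta+\sigma(3\delta)\qquad\forall t\geq t_0.
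\end{equation}

It remains to make~$\delta$ small. Let $\rho,\nu,\varepsilon>0$ be given, where we start with $\varepsilon:=1$ in case~(a). Take $R,L$ from Proposition~\ref{prop:window} for~$\rho$ and $b:=c\,\varepsilon$. Choose $\delta_0\in(0,1)$ with $\delta_0+\sigma(3\delta_0)\leq\nu/2$, then $\Delta>0$ with $\bar\beta(R,\Delta)\leq\delta_0/3$, and set
\[
\omega_0 \ := \ 6LT\,\ee^{L\Delta}/\delta_0.
\]
In case~(b), we have $\bar w=w$. Thus $\delta\leq\delta_0$ for $\omega\geq\omega_0$ and $\|d\|\leq\varepsilon$, and~\eqref{eq:final} is the claim. In case~(a), keep all these constants and decrease~$\varepsilon$ until $c\,\varepsilon\,\ee^{L\Delta}\leq\delta_0/3$ and $\tilde\gamma(\varepsilon)\leq\nu/2$. For $\omega\geq\omega_0$ and $\|d\|\leq\varepsilon$, we again have $\delta\leq\delta_0$, and the last three terms in~\eqref{eq:final} add up to at most~$\nu$.
\end{proof}


\section{Example}\label{sec:example}
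Proposition~\ref{prop:window} can also be used quantitatively. Take the scalar single integrator from Section~6.1 in~\cite{SD}, so that $\X=\R$, $F_0=0$, $F_1=1$, and $\psi(x)=-x^2/2$. Let $u(\tau)=\alpha\cos\tau$ with $\alpha>0$, and let $v(\tau)=\sin\tau$. Then $\varphi_\tau(x)=x+a\alpha\sin\tau$, and~\eqref{eq:average} becomes
\[
\bar\Sigma^a_{\X}(x,w) \ = \ -\alpha x/2+w
\]
for every $a>0$. This system is ISS w.r.t.~$K=\{0\}$ with $\bar\beta(r,t)=r\,\ee^{-\alpha t/2}$ and $\bar\gamma(r)=2r/\alpha$, and we have $\Lambda=[-a^2\alpha^2/2,0]$.

Fix $a,h,\rho,\varepsilon>0$, and let $R,L$ be the constants of Proposition~\ref{prop:window} for $b=c\,\varepsilon$. For $\omega>1$, the choice $\Delta:=(\ln\omega)/(L+\alpha/2)$ in~\eqref{eq:delta} gives
\[
\delta \ = \ (R+4\pi L)\,\omega^{-\alpha/(2L+\alpha)}.
\]
If~$\omega$ is so large that $\delta<1$, if $|\tilde\xi(t_0)|_{K\times\Lambda}\leq\rho$, and if $\|d\|\leq\varepsilon$, then the original plant state satisfies
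\[
|x(t)| \ \leq \ |\tilde x(t_0)|\,\ee^{-\alpha(t-t_0)/2}+\frac{2}{\alpha}\Big(\|\du\|+\frac{\|\dy\|}{a}\Big)+a\alpha+\delta\qquad\forall t\geq t_0.
\]
This bound reflects the trade-off that is observed numerically in~\cite{SD}. A larger~$a$ reduces the term due to measurement noise, but it enlarges the residual oscillation~$a\alpha$.


\appendix
\section{Appendix}\label{sec:appendix}
We verify Remark~\ref{rem:same}. For a complete vector field~$X$, we have
\[
\partial_s(\Phi^X_s)^\ast Y=(\Phi^X_s)^\ast[X,Y],\qquad
\partial_s(\psi\circ\Phi^X_s)=(X\psi)\circ\Phi^X_s.
\]
Take $X=F^\tau$ and expand $(\Phi^{F^\tau}_a)^\ast F_0$ and $\psi\circ\Phi^{F^\tau}_a$ to first order in~$a$, with integral remainder. With~$U$ and~$v$ evaluated at~$\tau$, this gives
\begin{align*}
f(\tau,\cdot) \ = \ {} & F_0+U^iv^j\,(F_i\psi)\,F_j\\
& +a\,U^i\,[F_i,F_0]+\tfrac1a\,v^j\,\psi\,F_j\\
& +a\int_0^1(1-s)\,U^iU^k\Big(a\,(\Phi^{F^\tau}_{sa})^\ast[F_i,[F_k,F_0]]+v^j\,\big((F_i(F_k\psi))\circ\Phi^{F^\tau}_{sa}\big)\,F_j\Big)\dd s.
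\end{align*}
If~$U$ and~$v$ have mean zero, then so does the second line. The means of the first and the third line are the vector fields~$\bar G^0$ and~$\delta\bar G^a$ in equations~(25) and~(26) of~\cite{SD}. Hence $G=\bar G^0+\delta\bar G^a$, and~\eqref{eq:average} coincides with equation~(29) of~\cite{SD}.

\end{document}
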